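\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\title{Attainable Regret Bounds for Bayesian Optimisation\\ When the Distance to the Optimum Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Bayesian optimisation is run without a known search space, a regret bound must depend on where the optimum lies. We determine which such bounds can be attained for functions of bounded RKHS norm on $\mathbb R^d$. The answer is one explicit inequality, exact up to constants for every Mat\'ern kernel and up to logarithms for the squared exponential (SE) kernel. The HuBO algorithm of Tran-The et al.\ grows its box to volume $t^\theta$. Its SE bound is the time needed to reach the optimum plus $T^{(1+\theta)/2}$. We show that the best worst-case exponent in a bound of this form is the smaller number $1/(2-\theta)$, for $0<\theta<1$. A search that penalises distant points attains it, and no algorithm that is near-minimax on such a box can. For Mat\'ern kernels, the bound $\psi(x^*)T^{(\nu+d)/(2\nu+d)}$ is attainable exactly when $\psi^{-(\nu+d)/\nu}$ is summable over unit cells.
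\end{abstract}

\section{Introduction}
Bayesian optimisation (BO) usually starts from a box that is trusted to contain the optimum $x^*$. Tran-The et al.\ \cite{hubo} remove this requirement. Their HuBO algorithm lengthens each side of the box by order $t^\alpha$ at iteration $t$. For $-1<\alpha<0$ the volume is then of order $t^\theta$, where $\theta=d(\alpha+1)$. For a bounded objective and the SE kernel, their Propositions 1 and 2 give a bound of the form
\begin{equation}\label{eq:hubo}
R_T\le \mathcal O(T_0)+\mathcal O^*\big(T^{(1+\theta)/2}\big),\qquad T_0\asymp(1+\|x^*\|)^{d/\theta}.
\end{equation}
Here $T_0$ is the time at which the box reaches $x^*$, and $\mathcal O^*$ hides powers of $\log T$.

Their discussion of $\alpha$ observes that the two terms pull in opposite directions: slow expansion improves the rate but delays $T_0$. It does not say whether this trade-off belongs to the problem or to the algorithm.

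We answer this question in the worst case over a ball of the reproducing kernel Hilbert space (RKHS). Our results are the following.
\begin{itemize}
\item We characterise the attainable regret bounds, allowing any dependence on the unit cell that contains $x^*$ (Theorems \ref{th:up}--\ref{th:char}). The lower bound covers all algorithms, however they expand or shift their search space.
\item We find the best exponent in \eqref{eq:hubo}. It is $1/(2-\theta)$ for the SE kernel and $(\nu+d)/((2-\theta)\nu+d)$ for Mat\'ern kernels (Theorem \ref{th:exp}). Solving the current box near-optimally forces a strictly larger exponent, which for the SE kernel is exactly $(1+\theta)/2$ (Theorem \ref{th:box}).
\item For Mat\'ern kernels, we give a series test for keeping the known-box rate in $T$ (Theorem \ref{th:series}). We also show that a logarithmic cost familiar from finite-armed bandits disappears exactly at regret exponent $(3\nu+d)/(4\nu+d)$ (Theorem \ref{th:phase}).
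\end{itemize}

\section{Related Work}
Methods for unknown search spaces either regularise the acquisition function or grow the box. Shahriari et al.\ \cite{shahriari} propose one method of each kind, without regret bounds. Ha et al.\ \cite{ha} guarantee an approximate optimum without a rate, and HuBO \cite{hubo} adds rates. We know of no earlier lower bound for this problem in terms of the location of the optimum.

On a known box, the basic RKHS lower bounds are due to Scarlett et al.\ \cite{scarlett}, whose bump functions we use. Ma and Scarlett \cite{ma} recently matched upper and lower bounds on the unit cube up to constants for Mat\'ern smoothness $\nu<2$. They leave a factor $\sqrt{\log T}$ for $\nu\ge2$ and for the SE kernel. These results treat all locations alike.

The closest work is Lattimore's Pareto regret frontier for finitely many arms \cite{lattimore}. Up to constants, arm-dependent bounds $B_i$ are attainable exactly when $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$. We borrow two of his ideas. One is to shift each index and confidence level according to the target regret. The other is to lower each arm of a hard instance by its own amount. In an RKHS on $\mathbb R^d$ the total lowering is limited by the norm. As a result the analogue of his summation condition is no longer necessary, and a matching upper bound has to use the decay of $f$.

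The first of the two terms in our criterion is a trade-off of the type proved for unknown smoothness by Locatelli and Carpentier \cite{lc} and Hadiji \cite{hadiji}. Our algorithm also draws on optimistic tree search \cite{munos}, local polynomial models \cite{liu} and barycentric spanners \cite{ak}.

\section{Preliminaries}
Let $k$ be an SE kernel or a Mat\'ern kernel of smoothness $\nu>0$ on $\mathbb R^d$, with $k(x,x)=1$. Let $\F$ be the unit ball of its RKHS, so that $|f|\le1$ for $f\in\F$. At iteration $t$, a possibly randomised algorithm picks any $x_t\in\mathbb R^d$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Unless stated otherwise, the constants $c,C>0$ depend only on $d,k,\sigma$, and they may change between lines. We set
\[
q=1+d/\nu\quad\text{(Mat\'ern)},\qquad q=1\quad\text{(SE)},\qquad h_n=2^{-n}.
\]

\paragraph{Cumulative Regret:} If $f$ has a maximiser $x^*$, we write $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

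\paragraph{Choice of Model:} The analysis in \cite{hubo} assumes both that $f\sim\mathcal{GP}(0,k)$ and that $f$ has a maximiser in $\mathbb R^d$. For these kernels the second event has probability zero. Indeed, there are arbitrarily many points with pairwise correlations at most $1/2$, so Slepian's inequality gives $\sup f=\infty$ almost surely. We therefore use the standard RKHS model, in which $f$ vanishes at infinity and has a maximiser whenever it is positive somewhere. Our comparisons with \eqref{eq:hubo} concern bounds of that form in this model. They are not lower bounds on Bayesian regret.

\section{Problem Setup and LPS Algorithm}
Divide $\mathbb R^d$ into cells $Q_j=j+[-\frac12,\frac12)^d$, $j\in\mathbb Z^d$. Let $\F_j$ be the set of $f\in\F$ that attain their supremum and do so only in $Q_j$.

A \emph{profile} is a function $\eps:\mathbb Z^d\to(0,\infty)$ that attains its minimum $\eps_{\min}$. It expresses the goal of regret $T\eps_j$ when $x^*\in Q_j$. For integers $n\ge0$ let $N_n=\#\{j:\eps_j\le h_n\}$, the volume that must be searched to accuracy $h_n$. Define
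\begin{equation}\label{eq:phi}
\Phi_1(\eps)=\sup_{n\ge0}2^{qn}N_n,\qquad
\Phi_2(\eps)=\sum_{n\ge0}2^{qn}\min\{N_n,4^n\},\qquad \Phi=\Phi_1+\Phi_2 .
\end{equation}
Informally, it costs regret $h^{-q}$ to rule out a hidden peak in a cell that lies $h$ below the best value. An objective can have one common gap on all distant cells at no cost in norm, which gives $\Phi_1$. It can also have different gaps on different cells, but depth $h$ is affordable on only $h^{-2}$ of them, which gives $\Phi_2$.

Our algorithm, \textbf{L}ocation-\textbf{P}enalised \textbf{S}earch (LPS), takes a profile with $\Phi_1(\eps)<\infty$. It uses only the finitely many cells with $\eps_j\le1$, and queries arbitrarily if there are none. On these cells it sets $\kappa_j=\lfloor\log_2(1/\eps_j)\rfloor$ and rounds $\eps_j$ up to $2^{-\kappa_j}$. Rounding changes no $N_n$. The algorithm has three ingredients.
\begin{itemize}
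\item \emph{Grids.} $G_j\subset Q_j$ is a finite set such that every $x\in Q_j$ has some $x'\in G_j$ with $\|k(\cdot,x)-k(\cdot,x')\|_k\le\eps_j$.
\item \emph{Local models.} At level $n$, cells are divided into half-open dyadic cubes of side $w_n$. We fit polynomials of degree at most $D_n$, a space of dimension $m_n$. Lemma \ref{le:poly} specifies these numbers.
\item \emph{Designs.} Given a finite set $A$, take a basis of the restrictions of these polynomials to $A$, of size $m\le m_n$. Choose $z_1,\dots,z_m\in A$ maximising the absolute determinant of the evaluation matrix. By Cramer's rule, the Lagrange functions $l_1,\dots,l_m$ of these points satisfy $|l_s|\le1$ on $A$.
\end{itemize}

\begin{algorithm}[h]
\caption{LPS Algorithm}
\textbf{Parameters}: a profile $\eps$; $\ell_{jn}=1+(\kappa_j-n)_+$ and $L_{jn}=\lceil32\sigma^2m_n^24^n\ell_{jn}\rceil$.\\
\textbf{Initialisation}: a node is a tuple $(j,n,A,u)$ of a cell, a level, a finite set and an optimistic value. The pool starts with $(j,0,A,1)$ for each non-empty intersection $A$ of a grid $G_j$ with a level-$0$ cube.
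\begin{algorithmic}[1]
\LOOP
\STATE Remove from the pool a node $(j,n,A,u)$ maximising $u-\eps_j$.
\STATE Query each design point $z_s$ of $A$ exactly $L_{jn}$ times, obtaining means $\bar y_s$.
\STATE Set $\hat f=\sum_s\bar y_sl_s$, $\ \hat M=\max_A\hat f$ and $A'=\{x\in A:\hat f(x)\ge \hat M-2h_n\}$.
\STATE For each level-$(n+1)$ cube $B$ that meets $A'$, add $(j,n+1,A'\cap B,\hat M+h_n)$ to the pool.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis of LPS Algorithm}
We state the results here and prove them in the Supplementary Material.

\begin{theorem}[Cumulative Regret of LPS]\label{th:up}
For every $f\in\F$, cell $Q_i$, point $x^\circ\in Q_i$ and horizon $T$, the quantity $\E\sum_{t\le T}(f(x^\circ)-f(x_t))_+$ is at most
\begin{itemize}
\item $C\big(T\eps_i+\Phi(\eps)\big)$ for a Mat\'ern kernel,
\item $C\big(T\eps_i+\Phi_1(\eps)\log^{3d+1}(2+1/\eps_{\min})\big)$ for the SE kernel.
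\end{itemize}
\end{theorem}

In the Mat\'ern case, LPS therefore meets its goal up to a constant whenever $\Phi(\eps)\le T\eps_{\min}$. This condition is also necessary.

\begin{theorem}[Lower Bound]\label{th:low}
There is a constant $K\ge1$ with the following property. Let $\eps$ be a profile and $T$ a horizon. If some algorithm satisfies $\PP_f(R_T\le T\eps_j)\ge3/4$ for all $j$ and all $f\in\F_j$, then
\begin{itemize}
\item $\Phi(K\eps)\le KT\eps_{\min}$ for a Mat\'ern kernel,
\item $\Phi_1(K\eps)\le KT\eps_{\min}$ for the SE kernel.
\end{itemize}
\end{theorem}

Now let $U(T,j)>0$ be a proposed bound for all horizons, and assume that $W(T)=\min_jU(T,j)$ exists. We call $U$ \emph{attainable} if there is $\lambda\ge1$ such that, for each $T$, some algorithm has $\PP_f(R_T\le\lambda U(T,j))\ge3/4$ for all $j$ and $f\in\F_j$. This algorithm may know $T$. We call $U$ \emph{regular} if it is non-decreasing in $T$, $W(T)/T$ is non-increasing, and $W(T)/T^\eta$ is non-decreasing for some $\eta>0$.

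\begin{theorem}[Characterisation]\label{th:char}
For a Mat\'ern kernel, $U$ is attainable if and only if, for some $\lambda\ge1$,
\begin{equation}\label{eq:crit}
\Phi\big(\lambda U(T,\cdot)/T\big)\le\lambda W(T)\qquad\text{for all }T.
\end{equation}
If $U$ is attainable and regular, a single algorithm that does not know $T$ has $\E R_T\le C_UU(T,j)$ for all $T$, $j$ and $f\in\F_j$.

For the SE kernel, \eqref{eq:crit} with $\Phi_1$ in place of $\Phi$ is necessary. For regular $U$ it yields a single algorithm with $\E R_T\le C_UU(T,j)\log^{3d+1}(2T)$.
\end{theorem}

\paragraph{Known Search Space} As a benchmark, take a profile that is constant on $V\le T$ cells and equals $2$ elsewhere. Theorems \ref{th:up} and \ref{th:low} show that the minimax regret on these cells has order
\[
M(V,T)=V^{1/(q+1)}T^{q/(q+1)},
\]
up to logarithms in the SE case.

\section{Optimal Rates in Unknown Search Spaces}
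Let $V_j=(1+2\|j\|_\infty)^d$ be the volume of the smallest centred cube that contains $Q_j$. For $v\ge1$,
\begin{equation}\label{eq:count}
3^{-d}v\le\#\{j:V_j\le v\}\le v .
\end{equation}

\subsection{Comparison with Hyperharmonic Expansion}
HuBO reaches $Q_j$ after order $V_j^{1/\theta}$ iterations. We keep this term of \eqref{eq:hubo} and make the other as small as possible.

\begin{theorem}[Optimal Exponent]\label{th:exp}
Let $\theta>0$, $G(T)\ge1$, $U(T,j)=V_j^{1/\theta}+G(T)$ and
\[
p=\frac{q}{q+1-\min\{\theta,1\}}.
\]
If $U$ is attainable, then $G(T)=\Omega(T^p)$. Conversely, one algorithm that does not know $T$ has, for all $j$ and $f\in\F_j$,
\begin{itemize}
\item $\E R_T=\mathcal O(V_j^{1/\theta}+T^p)$ for a Mat\'ern kernel,
\item $\E R_T=\mathcal O^*(V_j^{1/\theta}+T^p)$ for the SE kernel.
\end{itemize}
\end{theorem}

\paragraph{Sub-linear Regret} A sub-linear $G$ is possible exactly when $\theta<1$, that is, when $\alpha<-1+1/d$. This agrees with the SE range in \cite{hubo}. In our model the same threshold holds for every Mat\'ern kernel, whereas the range stated there depends on $\nu$.

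Expansion methods aim to perform as well as if the current box were the known search space. The next theorem shows that meeting this aim is costly even when the initial cell already contains the optimum.

\begin{theorem}[Cost of Solving the Current Box]\label{th:box}
Let $S$ be a set of $V\ge1$ cells, let $T$ be even, and let $L\ge1$ satisfy $LM(V,T)\le cT$. Suppose that for all $j\in S$ and $f\in\F_j$, an algorithm has $\sum_{T/2<t\le T}r_t\le LM(V,T)$ with probability at least $3/4$. If it also has $\PP_f(R_T\le W)\ge3/4$ for all $f\in\F_0$, then $W\ge cL^{-q}M(V,T)$.
\end{theorem}

For $V\asymp T^\theta$ with $0<\theta<1$ and $L=T^{o(1)}$, this forces the exponent $(q+\theta)/(q+1)$. For the SE kernel that is the exponent in \eqref{eq:hubo}. It exceeds $p$, because
\[
(q+\theta)(q+1-\theta)=q(q+1)+\theta(1-\theta).
\]
At $\theta=1/2$, for example, the two SE exponents are $3/4$ and $2/3$.

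\subsection{Dependence on the Location of the Optimum}
We next keep the known-box rate in $T$ and ask how slowly the bound can grow with distance.

\begin{theorem}[Series Test]\label{th:series}
Let $\psi:\mathbb Z^d\to[1,\infty)$ attain its minimum.
\begin{itemize}
\item For a Mat\'ern kernel, $\psi_jT^{(\nu+d)/(2\nu+d)}$ is attainable if and only if $\sum_j\psi_j^{-(\nu+d)/\nu}<\infty$.
\item For the SE kernel and $a>0$, $V_j^a\sqrt T$ is attainable up to powers of $\log T$ if and only if $a\ge1$.
\end{itemize}
\end{theorem}

For $\psi_j=V_j^a$, the Mat\'ern test reduces to a hyperharmonic series, which converges exactly when $a>\nu/(\nu+d)$. With a known box the power of the volume is $\nu/(2\nu+d)$. For the SE kernel, not knowing the box turns $\sqrt{VT}$ into $V\sqrt T$.

This bound is informative up to distance about $T^{1/(2d)}$. HuBO obtains the rate $\sqrt T$ only at $\alpha=-1$, where its box reaches distance $\mathcal O(\log T)$.

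Finally, we allow regret $T^b$ on the initial cell and ask whether one bound is best at all distances at once.

\begin{theorem}[Phase Transition]\label{th:phase}
Take a Mat\'ern kernel, $\frac{\nu+d}{2\nu+d}\le b<1$ and $L_T\ge1$. Set
\[
U_L(T,j)=\max\Big\{T^b,\ T\big(L_T(V_j-1)T^{-b}\big)^{1/q}\Big\}.
\]
Every attainable $U$ that has $W(T)=T^b$ and is a non-decreasing function of $V_j$ satisfies $U\ge c_U\min\{T,U_1\}$, where $U_1$ denotes the case $L_T=1$. Moreover:
\begin{itemize}
\item if $b\ge\frac{3\nu+d}{4\nu+d}$, then $U_1$ is attainable;
\item if $b<\frac{3\nu+d}{4\nu+d}$, then $U_L$ is attainable if and only if $L_T=\Omega(\log T)$.
\end{itemize}
\end{theorem}

\section{Discussion}
\paragraph{On the two terms of $\Phi$} For $\eps=U_1/T$ we have $\Phi_1(\eps)=\mathcal O(T^b)$, while $\sum_{j:\eps_j\le1}\eps_j^{-q}\asymp T^b\log T$. The second case of Theorem \ref{th:phase} thus shows that a bound on $\Phi_1$ alone is not sufficient. The first case shows that the direct analogue of Lattimore's sum is not the right criterion either.

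\paragraph{On penalties and expansion} For a known horizon, the profile behind Theorem \ref{th:exp} searches essentially the same box as HuBO. It charges each cell $V_j^{1/\theta}/T$, the fraction of the horizon that HuBO needs to get there. This gives some support to the regularisation approach of \cite{shahriari}, with a penalty that shrinks as the horizon grows.

\paragraph{On the shape of the search space} The series test accepts $\psi_j=\prod_{s=1}^d(1+|j_s|)^a$ for every $a>\nu/(\nu+d)$. If the initial box is wrong by a distance $\rho$ in a single coordinate, this gives the factor $\rho^a$. Cubes give $\rho^{ad}$.

\paragraph{On the limits of the results} The kernel, norm bound and noise level are known. Constants depend on $d$, so we make no claim about high-dimensional efficiency or about HD-HuBO. A logarithmic gap remains for the SE kernel. LPS is a theoretical construction, and we have not tested it experimentally.

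\section{Conclusion}
The inequality $\Phi(\eps)\lesssim T\eps_{\min}$ decides which location-dependent regret bounds are attainable in an unknown search space. It shows that the trade-off between reaching time and rate is unavoidable in the worst case. It also shows that solving an expanding box pays polynomially more than necessary, and that a location penalty removes the excess.

\section*{Broader Impact Statement}
The results are mathematical. They may help practitioners judge what guarantees to expect when they cannot specify a search space.

\newpage
\appendix
\section*{Supplementary Material}
Section A collects four lemmas. Sections B, C and D prove Theorems \ref{th:up}, \ref{th:low} and \ref{th:char}. Section E derives the remaining theorems.

\section{Auxiliary Results}
\subsection{Properties of the RKHS}
\begin{lemma}\label{le:decay}
Every $f$ in the RKHS satisfies $\sum_j\sup_{Q_j}f^2\le C\|f\|_k^2$.
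\end{lemma}
\begin{proof}
Pick one point $z_j$ in each of finitely many cells, and put $v_j=f(z_j)$. Both kernels decay at least exponentially, so the Gram matrix of these points has row sums at most $C$. Its operator norm is therefore at most $C$. Hence $\|v\|_2^2=\langle f,\sum_jv_jk(\cdot,z_j)\rangle_k\le\sqrt C\|f\|_k\|v\|_2$. Take suprema over the points and the cells.
\end{proof}

\begin{lemma}\label{le:poly}
There are degrees $D_n$ and non-increasing sides $w_n\in\{1,\frac12,\frac14,\dots\}$ with the following property, where $m_n=\binom{D_n+d}{d}$. On every cube of side $w_n$, every $f\in\F$ is within $h_n/(2m_n+2)$ of a polynomial of degree at most $D_n$. One can take
\begin{itemize}
\item $D_n=\lfloor\nu\rfloor$ and $w_n^{-d}\le C2^{nd/\nu}$ for a Mat\'ern kernel,
\item $w_n=1$ and $m_n\le C(n+1)^d$ for the SE kernel.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mu$ be the spectral measure of $k$. Then $f(x)=\int e^{\mathrm i\omega\cdot x}g(\omega)\,d\mu(\omega)$ with $\int|g|^2d\mu\le1$. For $|\omega|\le\Omega$, replace the exponential by its Taylor polynomial of degree $D$ at the centre of a cube of side $w$. Drop the other frequencies and take the real part. By Cauchy--Schwarz, the error on the cube is at most
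\[
\frac{(\sqrt d\,w)^{D+1}}{(D+1)!}\Big(\int_{|\omega|\le\Omega}|\omega|^{2D+2}d\mu\Big)^{1/2}+\mu(|\omega|>\Omega)^{1/2}.
\]
The Mat\'ern spectral density is at most $C(1+|\omega|)^{-2\nu-d}$. With $D=\lfloor\nu\rfloor$ and $\Omega=1/w$, both terms are at most $Cw^\nu$, because $D+1>\nu$. Take the largest dyadic $w_n\le1$ for which this bound gives the required accuracy.

For the SE kernel, take $w=1$ and $\Omega=\infty$. Gaussian moments bound the error by $C^{D+1}/\sqrt{(D+1)!}$. Since $m_n\le(D_n+1)^d$, a sufficiently large integer multiple of $n+1$ works as $D_n$.
\end{proof}

\subsection{Properties of $\Phi$ and a Change of Measure}
\begin{lemma}\label{le:phi}
The functionals $\Phi_1$ and $\Phi$ are non-increasing in $\eps$. Moreover:
\begin{itemize}
\item[(a)] $\Phi(\eps)\le2\sum_n2^{qn}N_n\le4\sum_j\eps_j^{-q}$;
\item[(b)] $\Phi(\lambda\eps)\le(2/\lambda)^q\Phi(\eps)$ for $\lambda\ge1$;
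\item[(c)] if $\eps_j=\min_s\eps^{(s)}_j$ for each $j$, then $\Phi(\eps)\le\sum_s\Phi(\eps^{(s)})$.
\end{itemize}
\end{lemma}
\begin{proof}
Monotonicity is clear from \eqref{eq:phi}. For (a), cell $j$ contributes to the middle sum a geometric series of total at most $2\eps_j^{-q}$. For (b), let $2^s\le\lambda<2^{s+1}$. The counts of $\lambda\eps$ are at most $N_{n+s}$, and shifting the index gives the factor $2^{-qs}$. For (c), the counts are subadditive, and so is $x\mapsto\min\{x,4^n\}$.
\end{proof}

\begin{lemma}\label{le:kl}
Run an algorithm for at most $T$ iterations, with a rule that may stop it after $x_t$ is chosen and before its value is observed. For any event $E$ determined by the stopped history,
\[
2\big(\PP_f(E)-\PP_{f'}(E)\big)^2\le\frac1{2\sigma^2}\,\E_f\sum_{t\text{ observed}}(f(x_t)-f'(x_t))^2 .
\]
\end{lemma}
\begin{proof}
This is standard. By the chain rule, the right side is the relative entropy between the two laws of the stopped history. Apply Pinsker's inequality.
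\end{proof}

\section{Proof of Theorem \ref{th:up}}
If $\eps_i>1$, the claim follows from $|f|\le1$. Assume that $\eps_i\le1$, and use the rounded profile, which is at most twice the original. Write $f^\circ=f(x^\circ)$ and $r^\circ(x)=(f^\circ-f(x))_+$.

\paragraph{Fixing the noise} Each pair $(n,B)$ of a level and a level-$n$ cube $B\subseteq Q_j$ carries at most one node. For every such pair, draw in advance $m_n$ independent $\mathcal N(0,\sigma^2/L_{jn})$ variables $\xi_s$, to serve as the errors of the sample means. These variables determine the whole infinite forest of nodes, whatever the order of processing.

Put $\zeta_{n,B}=2^n\sum_s|\xi_s|$. This is at most $(32\ell_{jn})^{-1/2}$ times an average of absolute values of standard normals. A standard normal $X$ has $\E e^{X^2/4}=\sqrt2$, so Jensen's inequality gives
\begin{equation}\label{eq:zeta}
\E e^{8\ell_{jn}\zeta_{n,B}^2}\le\sqrt2,\qquad
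\E\big(\zeta_{n,B}-\tfrac12\big)_+\le\int_{1/2}^\infty\sqrt2\,e^{-4\ell_{jn}z}dz\le4^{-\ell_{jn}} .
\end{equation}
Interpolation reproduces polynomials on $A$, and $|l_s|\le1$ there. By Lemma \ref{le:poly}, the node $v$ at $(n,B)$ therefore has error
\begin{equation}\label{eq:err}
e_v:=\max_A|\hat f-f|\le h_n\big(\tfrac12+\zeta_{n,B}\big).
\end{equation}

\paragraph{Bounding the selected index from below} Let $F(v)$ be the maximum of $f$ over the set of node $v$. By the choice of grid, some level-$0$ node $v_0$ in $Q_i$ has $F(v_0)\ge f^\circ-\eps_i$. Let $v_{n+1}$ be a child of $v_n$ with the largest $F$, and put $\delta_n=(e_{v_n}-h_n)_+$. We claim that
\[
u(v_{n+1})\ge F(v_n)-\delta_n,\qquad F(v_{n+1})\ge F(v_n)-2\delta_n .
\]
The first inequality holds because $\hat M\ge F(v_n)-e_{v_n}$. The second is clear if a maximiser of $f$ on $A$ survives in $A'$. Otherwise its estimate is below $\hat M-2h_n$. In that case the maximiser of $\hat f$, which survives, has true value at least $F(v_n)+2h_n-2e_{v_n}$.

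Set $Z=2\eps_i+2\sum_n\delta_n$. Since also $u(v_0)=1\ge f^\circ$, we have $u(v_n)-\eps_i\ge f^\circ-Z$ for all $n$. The first unprocessed node of this path is always in the pool. Thus every selected node satisfies
\begin{equation}\label{eq:index}
u-\eps_j\ge f^\circ-Z .
\end{equation}
The cube of $v_n$ depends only on the noise at levels below $n$. So \eqref{eq:zeta} and \eqref{eq:err} give $\E\delta_n\le h_n4^{-\ell_{in}}=\frac14\eps_i2^{-|n-\kappa_i|}$. Summing over $n$ yields $\E Z\le4\eps_i$.

\paragraph{Bounding the cost of one cell} Put $Y_{0,B}=7$. For $n\ge1$ put $Y_{n,B}=7+2\zeta_{n-1,B^-}$, where $B^-$ is the level-$(n-1)$ cube containing $B$. Every point $x$ in the set of the node at $(n,B)$ satisfies
\[
u-f(x)\le h_nY_{n,B}.
\]
For $n=0$ the left side is at most $2$. For $n\ge1$ it is at most $3h_{n-1}$ plus the parent's error, and \eqref{eq:err} applies.

With \eqref{eq:index}, a query $x$ made at this node has $f^\circ-f(x)\le Z+h_nY_{n,B}-\eps_j$. Hence either $r^\circ(x)\le2Z$, or $2h_nY_{n,B}\ge\max\{r^\circ(x),\eps_j\}$. A node makes at most $m_nL_{jn}$ queries, so
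\begin{equation}\label{eq:split}
\E\sum_{t\le T}r^\circ(x_t)\le8T\eps_i+\sum_{j:\eps_j\le1}E_j,
\end{equation}
where
\[
E_j=\sum_n\sum_{B\subseteq Q_j}m_nL_{jn}\,\E\sup_{x\in Q_j}r^\circ(x)\,\mathbf 1\big\{2h_nY_{n,B}\ge\max\{r^\circ(x),\eps_j\}\big\}.
\]

Consider a Mat\'ern kernel. Then $\sum_Bm_nL_{jn}\le C2^{(q+1)n}\ell_{jn}$. By \eqref{eq:zeta}, each moment of $Y=Y_{n,B}$ is bounded uniformly in $n$ and $B$. For $\beta\in\{0,1\}$ and $z\ge\eps_j$, Markov's inequality therefore gives
\[
\E\big[Y^\beta\mathbf 1\{2h_nY\ge z\}\big]\le C\min\{1,(h_n/z)^{q+2}\}.
\]
Also $\ell_{jn}\le\log_2(2z/\eps_j)\,\big(1+(\log_2(h_n/z))_+\big)$. It follows that
\begin{equation}\label{eq:master}
\sum_n\sum_{B\subseteq Q_j}m_nL_{jn}\,\E\big[(h_nY)^\beta\mathbf 1\{2h_nY\ge z\}\big]\le Cz^{-(q+1-\beta)}\log_2(2z/\eps_j).
\end{equation}
Indeed, since $0<q+1-\beta<q+2$, the bounds on the terms decay geometrically on both sides of $h_n=z$.

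Let $a=(f^\circ)_+$ and $s_j=\sup_{Q_j}|f|$. We apply \eqref{eq:master} in three ways.
\begin{itemize}
\item[(i)] On the event in $E_j$ we have $r^\circ\le2h_nY$. Taking $\beta=1$ and $z=\eps_j$ gives $E_j\le C\eps_j^{-q}$.
\item[(ii)] On $Q_j$ we have $r^\circ\le a+s_j$. Taking $\beta=0$ and $z=\eps_j$ gives $E_j\le C(a+s_j)\eps_j^{-q-1}$.
\item[(iii)] If $s_j\le a/2$ and $a>2\eps_j$, then $a/2\le r^\circ\le3a/2$ on $Q_j$. Taking $\beta=0$ and $z=a/2$ gives $E_j\le Ca^{-q}\log_2(a/\eps_j)$.
\end{itemize}

\paragraph{Summing over cells} Let $n_*$ be the least $n\ge0$ with $N_n\le4^n$. At most $N_n$ cells have $\kappa_j=n$, and $N_n$ is non-increasing. The following four groups cover all cells in \eqref{eq:split}.
\begin{itemize}
\item \emph{Cells with $\kappa_j\ge n_*$.} By (i), they cost at most $C\sum_{n\ge n_*}2^{qn}N_n\le C\Phi_2$.
\item \emph{Cells with $\kappa_j<n_*$ and $s_j>a/2$.} By (ii), Cauchy--Schwarz and Lemma \ref{le:decay}, those with $\kappa_j=n$ cost at most
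\[
C2^{(q+1)n}\sqrt{N_n}\le C\Phi_1\,2^n/\sqrt{N_n}\le C\Phi_1\,2^{n-n_*+1}.
\]
The last step uses $N_n\ge N_{n_*-1}>4^{n_*-1}$. The sum over $n<n_*$ is at most $C\Phi_1$.
\item \emph{Cells with $s_j\le a/2$ and $a\le2\eps_j$.} By (ii), they cost at most $C\Phi_1\sum_{n:2^na\le2}2^na\le C\Phi_1$.
\item \emph{Cells with $s_j\le a/2$ and $a>2\eps_j$.} By (iii), they cost at most $C\Phi_1\sum_{n:2^na>2}(2^na)^{-q}\log_2(2^na)\le C\Phi_1$.
\end{itemize}
With \eqref{eq:split}, this proves the Mat\'ern bound.

For the SE kernel, $\sum_Bm_nL_{jn}\le C(n+1)^{3d}4^n\ell_{jn}$. Since $n+1\le(\kappa_j+1)(1+|n-\kappa_j|)$, the computation in (i) gives $E_j\le C(\kappa_j+1)^{3d}2^{\kappa_j}$. The sum over cells is at most $C\Phi_1(1+\max_j\kappa_j)^{3d+1}$. \qed

\section{Proof of Theorem \ref{th:low}}
Fix $T$ and an algorithm. We say that it \emph{resolves $Q_j$ to accuracy $\Delta$} if, for every $f\in\F_j$, with probability at least $3/4$ at least $T/4$ of its queries have $r_t<\Delta$. We first bound the regret that resolving many cells causes elsewhere.

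\begin{proposition}\label{pr:key}
There are constants $c_1,c_2>0$ with the following property. Suppose that $\PP_f(R_T\le W)\ge3/4$ for all $f\in\F_i$. Let $S\subset\mathbb Z^d$ be finite, and let $a>0$ and $g_j\ge0$ satisfy $a+(\sum_{j\in S}g_j^2)^{1/2}\le c_1$. For the SE kernel, require $g_j=0$. Put $\Delta_j=a+g_j$. If, for each $j\in S$, we have $\Delta_j>4W/T$ and $Q_j$ is resolved to accuracy $\Delta_j$, then
\[
W\ge c_2\sum_{j\in S}\Delta_j^{-q}.
\]
\end{proposition}

\begin{proof}[Proof for Mat\'ern kernels]
The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Fix smooth $[0,1]$-valued functions $\varphi_0,\varphi_1$ with disjoint compact supports in the interior of $Q_0$, such that $\max\varphi_0=1$ and $\varphi_1=1$ on some cube $P$. Set
\[
f_0=a\,\varphi_0(\cdot-i)-\sum_{j\in S}g_j\,\varphi_1(\cdot-j).
\]
The summands have disjoint supports, so they are orthogonal in the Sobolev space of integer order $\lceil\nu+d/2\rceil$. Hence $\|f_0\|_k\le Cc_1\le1/2$ for small $c_1$, and $f_0\in\F_i$. Under $f_0$, a query in $P+j$ has regret exactly $\Delta_j$.

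Rescaling the Fourier integral gives $\|\varphi_0((\cdot-z)/w)\|_k\le C_0w^{-\nu}$ for $w\le1$. Take $w=(4C_0\Delta_j)^{1/\nu}$. For small $c_1$, the cube $P+j$ contains at least $c\Delta_j^{-d/\nu}$ disjoint cubes of side $w$. For each such cube $B$, with centre $z$, put $\Delta_B=\Delta_j$ and
\[
f_B=f_0+2\Delta_B\,\varphi_0((\cdot-z)/w).
\]
This function has norm at most $1$ and maximum $a+\Delta_B$, and it is at most $a$ outside $B$. So $f_B\in\F_j$, and every query outside $B$ has regret at least $\Delta_B$. If $T_B$ counts the queries in $B$, then $\PP_{f_B}(T_B\ge T/4)\ge3/4$.

Let $t_B=\min\{\lceil T/4\rceil,\lceil\sigma^2/(16\Delta_B^2)\rceil\}$, and stop just before the $t_B$-th observation in $B$. The event $\{T_B\ge t_B\}$ is determined by the stopped history. The right side of Lemma \ref{le:kl} is at most $(t_B-1)2\Delta_B^2/\sigma^2\le1/8$. Therefore $\PP_{f_0}(T_B\ge t_B)\ge1/2$, and
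\[
\PP_{f_0}(T_B\ge t_B,\ R_T\le W)\ge1/4 .
\]
On this event $t_B\le W/\Delta_B<T/4$. Thus $t_B$ equals the second term of the minimum, and $t_B\ge\sigma^2/(16\Delta_B^2)$. Since the cubes are disjoint,
\[
W\ge\E_{f_0}\Big[\mathbf 1\{R_T\le W\}\sum_B\Delta_BT_B\Big]\ge\sum_B\frac{\sigma^2}{64\Delta_B}\ge c\sum_{j\in S}\Delta_j^{-1-d/\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for the SE kernel]
Here every $\Delta_j$ equals $a$. Compactly supported bumps are not available, so we use perturbations that vanish at the maximiser of $f_0$.

Write $k_j=k(\cdot,j)$, $\rho=\sup_{x\notin Q_0}k_0(x)<1$ and $\eta=\min\{1-\rho,1/3\}$. Put $h=a/\eta$, which is at most $1/4$ for small $c_1$. Fix $\Lambda\ge\sqrt d$ such that $k(x,y)\le\eta$ whenever $|x-y|\ge\Lambda/2$. Call $j$ \emph{far} if $|j-i|\ge\Lambda$. For far $j\in S$ set
\[
f_0=hk_i,\qquad u_j=k_j-k(i,j)k_i,\qquad f_j=f_0+3hu_j .
\]
The coefficient of $k_i$ in $f_j$ lies in $[0,h]$, so $\|f_j\|_k\le1$ and $f_j(j)\ge3h$. A point $x\notin Q_j$ is at distance at least $\Lambda/2$ from $i$ or from $j$. In the first case $f_j(x)\le h(\eta+3\rho)$, and in the second $f_j(x)\le h(1+3\eta)$. Both are at most $3h-a$. Hence $f_j\in\F_j$, and under $f_j$ at least $T/4$ queries fall in $Q_j$ with probability at least $3/4$.

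Let $r^0(x)=h(1-k_i(x))$ be the regret under $f_0\in\F_i$. On $Q_j$ it is at least $h(1-\eta)\ge a$. Since $aT/4>W$, the event $\{\sum_{t\le T}r^0(x_t)>W\}$ has probability at least $3/4$ under $f_j$ and at most $1/4$ under $f_0$. Stop just before the observation at which the running sum first exceeds $W$. Lemma \ref{le:kl} gives
\begin{equation}\label{eq:se}
\frac12\le\frac{9h^2}{2\sigma^2}\,\E_{f_0}\sum_{t\text{ observed}}u_j(x_t)^2 .
\end{equation}
Now $u_j(x)$ is the value at $j$ of the function $k(\cdot,x)-k_i(x)k_i$. Its squared norm is $1-k_i(x)^2\le2r^0(x)/h$. By Lemma \ref{le:decay}, $\sum_ju_j(x)^2\le Cr^0(x)/h$. The stopping rule does not depend on $j$, so summing \eqref{eq:se} shows that $S$ has at most $CaW$ far cells.

Only a bounded number of cells are not far, so it remains to show that $aW\ge c$ when $S\ne\emptyset$. Take two distinct points $z,z'$ at fixed positions in $Q_i$. Consider $f=bk(\cdot,z)$ and $f'=bk(\cdot,z')$, with $b=\min\{1,\sigma\}/(2\sqrt T)$. Both belong to $\F_i$, and their regrets at any point sum to at least $cb$. By Lemma \ref{le:kl}, the two laws differ by at most $1/4$ on every event. With positive probability, the queries therefore have cumulative regret at most $W$ for both functions. This gives $W\ge c\sqrt T$, and so $aW>4W^2/T\ge c$.
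\end{proof}

We now prove Theorem \ref{th:low}. Let $i$ minimise $\eps$, and put $W=T\eps_{\min}$. If $R_T\le T\eps_j$, at most $T/2$ queries have $r_t\ge2\eps_j$. So $Q_j$ is resolved to every accuracy $\Delta\ge2\eps_j$. Fix $n_0\ge0$ with $5h_{n_0}\le c_1$.

\paragraph{Bounding $\Phi_1$} Let $n\ge n_0$. Apply Proposition \ref{pr:key} with $a=5h_n$, $g_j=0$ and any finite $S\subseteq\{j:\eps_j\le h_n\}$. This gives
\begin{equation}\label{eq:weak}
2^{qn}N_n\le CW\qquad(n\ge n_0).
\end{equation}

\paragraph{Bounding $\Phi_2$ for Mat\'ern kernels} Let $n_*$ be the least $n\ge0$ with $N_n\le4^n$, and let $\kappa_j=\lfloor\log_2(1/\eps_j)\rfloor$. Take
\[
S=\{j:\eps_j\le h_{n_*+n_0}\},\qquad a=\eps_{\min},\qquad g_j=4h_{\kappa_j}.
\]
We have $|S|\le4^{n_*}$. If $S\ne\emptyset$, it follows that $a+(\sum_Sg_j^2)^{1/2}\le5h_{n_0}$, and also $4\eps_j<\Delta_j\le5h_{\kappa_j}$. Proposition \ref{pr:key} then gives
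\[
\sum_{n\ge n_*+n_0}2^{qn}N_n\le2\sum_{j\in S}2^{q\kappa_j}\le CW,
\]
which also holds when $S$ is empty.

At most $n_0$ levels satisfy $\max\{n_0,n_*\}\le n<n_*+n_0$, and \eqref{eq:weak} bounds each of them. If $n_*>n_0$, then \eqref{eq:weak} also gives
\[
\sum_{n_0\le n<n_*}2^{qn}4^n\le2\cdot2^{q(n_*-1)}4^{n_*-1}\le2\cdot2^{q(n_*-1)}N_{n_*-1}\le CW .
\]
Altogether, $\sum_{n\ge n_0}2^{qn}\min\{N_n,4^n\}\le CW$.

The counts of the profile $2^{n_0}\eps$ are $N_{n+n_0}$. Hence $\Phi_1(2^{n_0}\eps)\le CW$ for both kernels, and $\Phi(2^{n_0}\eps)\le CW$ for Mat\'ern kernels. By monotonicity, $K=\max\{2^{n_0},C\}$ works. \qed

\section{Proof of Theorem \ref{th:char}}
Necessity is Theorem \ref{th:low} applied to $\eps=\lambda U(T,\cdot)/T$. For a Mat\'ern kernel, \eqref{eq:crit} and Theorem \ref{th:up} give $\E R_T\le2C\lambda U(T,j)$ on $\F_j$. Attainability follows by Markov's inequality.

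Now let $U$ be regular, and let constants depend on $U$. We restart LPS in epochs of lengths $t=1,2,4,\dots$. The epoch that contains iteration $T$ has some length $t_*\le T$.

For a Mat\'ern kernel $q>1$, so we can choose $0<\gamma<\eta$ with $(1-\gamma)q>1$. In the epoch of length $t$ we use
\[
\eps^{(t)}_j=\min_{s\in\{0,1,\dots\}}2^{s(1-\gamma)}\,\frac{\lambda U(2^st,j)}{2^st}.
\]
The $s$-th term is at least $2^{s(\eta-\gamma)}\lambda W(t)/t$. So the minimum exists, and $\eps^{(t)}$ is a profile with least value $\lambda W(t)/t$. By Lemma \ref{le:phi}(b,c), \eqref{eq:crit} and $W(2^st)\le2^sW(t)$,
\[
\Phi(\eps^{(t)})\le2^q\lambda\sum_{s\ge0}2^{-s(1-\gamma)q}\,2^sW(t)\le CW(t)\le C(t/T)^\eta W(T)\qquad(t\le t_*).
\]
Choosing $2^st=t_*$ in the minimum gives $t\eps^{(t)}_j\le\lambda(t/t_*)^\gamma U(T,j)$. Apply Theorem \ref{th:up} in each epoch, including the incomplete last one. Summing the two geometric series gives $\E R_T\le CU(T,j)$.

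For the SE kernel, use $\eps^{(t)}=\lambda U(t,\cdot)/t$. Since $W(t)\ge W(1)$, the epoch of length $t$ costs at most $CU(T,j)+C(t/T)^\eta W(T)\log^{3d+1}(2T)$. There are at most $\log_2(2T)$ epochs, and the claim follows. \qed

\section{Proofs of Theorems \ref{th:exp}--\ref{th:phase}}
Except in Theorem \ref{th:box}, constants may now depend on $\lambda$ and on the parameters of the bound. By monotonicity, \eqref{eq:crit} follows from $\Phi(U(T,\cdot)/T)\le CW(T)$, and likewise for $\Phi_1$. Rounding $h$ up to a power of two shows that every profile satisfies
\begin{equation}\label{eq:level}
\#\{j:\eps_j\le h\}\le(2h)^q\,\Phi_1(\eps)\qquad(0<h\le1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Suppose that $U$ is attainable, and write $G=G(T)$. By Theorem \ref{th:char}, the profile $\eps=\lambda U/T$ has $\Phi_1(\eps)\le2\lambda G$. If $2\lambda G>T$, the lower bound holds. Otherwise take $h=2\lambda G/T$ in \eqref{eq:level}. Every cell with $V_j\le G^\theta$ is counted, so \eqref{eq:count} gives
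\[
G^{\min\{\theta,1\}}\le G^\theta\le C(G/T)^qG .
\]
This rearranges to $G\ge cT^p$.

The converse is trivial for $\theta\ge1$, since $R_T\le2T$. For $\theta<1$, take $G=T^p$ and $\eps=U/T$. Then $N_n\le(Th_n)^\theta$, and $N_n=0$ unless $2^n\le T^{1-p}$. Lemma \ref{le:phi}(a) gives
\[
\Phi(\eps)\le CT^{\theta+(1-p)(q-\theta)}=CT^p .
\]
The bound $U$ is regular with $\eta=p/2$, so Theorem \ref{th:char} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:box}]
Write $M=M(V,T)$. We may assume that $W<M$. Put $\Delta=4LM/T$, so that $4W/T<\Delta\le c_1$ when the constant in the hypothesis is small. If the regret of the last $T/2$ queries is at most $LM$, then at most $T/4$ of them have $r_t\ge\Delta$. So every cell of $S$ is resolved to accuracy $\Delta$. Proposition \ref{pr:key} with $i=0$, $a=\Delta$ and $g_j=0$ gives $W\ge c_2V\Delta^{-q}$. This equals $c_2(4L)^{-q}M$, because $M^{q+1}=VT^q$.
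\end{proof}

\begin{proof}[Proof of Theorem \ref{th:series}]
For a Mat\'ern kernel, $U(T,j)/T=\psi_jT^{-1/(q+1)}$. Lemma \ref{le:phi}(a) gives $\Phi(U/T)\le4T^{q/(q+1)}\sum_j\psi_j^{-q}$, so convergence is sufficient.

Conversely, assume \eqref{eq:crit}, put $\eps=\lambda U/T$, and fix a finite set $S$ of cells. For large $T$, every $j\in S$ has $4^{\kappa_j}\ge|S|$, where $\kappa_j=\lfloor\log_2(1/\eps_j)\rfloor$. At such a level $n$, $\min\{N_n,4^n\}$ is at least the number of $j\in S$ with $\kappa_j=n$. Hence
\[
\lambda\psi_{\min}T^{q/(q+1)}\ge\Phi_2(\eps)\ge\sum_{j\in S}2^{q\kappa_j}\ge(2\lambda)^{-q}\,T^{q/(q+1)}\sum_{j\in S}\psi_j^{-q}.
\]
The partial sums are thus bounded uniformly in $S$.

For the SE kernel, $\eps_j=V_j/\sqrt T$ has $N_n\le h_n\sqrt T$ by \eqref{eq:count}. So $\Phi_1(\eps)\le\sqrt T$, and Theorem \ref{th:char} handles every $a\ge1$. Conversely, suppose that $V_j^a\sqrt T\,L$ is attainable, with $L$ a power of $\log(2T)$. For large $T$, \eqref{eq:level} with $h=1$ gives $(\sqrt T/L)^{1/a}\le C\sqrt T\,L$. This forces $a\ge1$.
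\end{proof}

\begin{proof}[Proof of Theorem \ref{th:phase}]
For the first claim, take $\eps=\lambda U/T$ satisfying \eqref{eq:crit}. If $\eps_j>1$, then $U(T,j)>T/\lambda$. Otherwise at least $V_j$ cells have profile value at most $\eps_j$, and \eqref{eq:level} gives $V_j\le C\eps_j^qT^b$. Together with $U\ge T^b$, this proves the claim.

For sufficiency, let $\eps=U_L/T$. Then $N_n=0$ unless $2^n\le T^{1-b}$, and \eqref{eq:count} gives $N_n\le1+T^bh_n^q/L_T$. Since $b\ge q/(q+1)$, we have $T^{(1-b)q}\le T^b$. Therefore
\[
\Phi_1(\eps)\le2T^b,\qquad \Phi_2(\eps)\le C\min\Big\{T^b\Big(1+\frac{\log T}{L_T}\Big),\ T^{(1-b)(q+2)}\Big\}.
\]
The first entry of the minimum comes from $N_n$ and the second from $4^n$. The first is $\mathcal O(T^b)$ when $L_T=\Omega(\log T)$. The second is at most $T^b$ when $b\ge(q+2)/(q+3)=(3\nu+d)/(4\nu+d)$.

For necessity, let $b<(q+2)/(q+3)$ and suppose that $\eps=\lambda U_L/T$ satisfies \eqref{eq:crit}. Since $1-b>b/(q+2)$, for large $T$ at least $c\log T$ levels satisfy
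\[
\lambda T^{b-1}\le h_n\le T^{-b/(q+2)} .
\]
At each of them, $N_n\ge cT^bh_n^q/L_T$ by \eqref{eq:count}, and $4^n\ge T^bh_n^q$. Hence $\lambda T^b\ge\Phi_2(\eps)\ge cT^b\log T/L_T$, which gives $L_T\ge c\log T$.
\end{proof}

\end{document}
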